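\documentclass{article}
\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\def\mT{^{\sf -T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bA}{{\mathbb A}}
\newcommand{\bK}{{\mathbb K}}
\newcommand{\BB}{{\cal B}}
\newcommand{\CC}{{\cal C}}
\newcommand{\HH}{{\cal H}}
\newcommand{\cc}{{\bf c}}
\newcommand{\qed}{\qquad\mbox{$\square$}}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{A Short Proof of a Global Error Estimate\\
for Peer Triplets with Variable Stepsizes\\
in ODE-Constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the global error estimate of Lang and Schmitt
[arXiv:2509.11684, Theorem~6.1] for implicit Peer triplets with variable stepsizes. As in their
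theorem, the control is unconstrained, the objective is linear, the problem is smooth, the Hessian of the
Hamiltonian with respect to the control has a bounded inverse, and the time horizon obeys a smallness
condition. A super-convergent triplet of order $q$ with uniformly damped parasitic components then
has a locally unique discrete solution on all sufficiently fine admissible grids, and state, adjoint and control
converge with order $q$. The proof uses one inequality for the time stepping matrix and its transpose,
Taylor's formula, and one contraction in which the control is rescaled. It also shows that, with
Euclidean derivative bounds, the unspecified method-dependent constant in the smallness condition can be taken
to be one.
\end{abstract}

\section{Introduction}
In a series of papers \cite{LS22,LS24,LS25a,LS25b}, Lang and Schmitt have adapted implicit Peer two-step
methods to optimal control problems
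\begin{align}
\mbox{minimize } &\CC\big(y(T)\big)\label{obj}\\
\mbox{subject to } &y'(t)=f\big(y(t),u(t)\big),\quad t\in(0,T],\qquad y(0)=y_0,\label{ode}
\end{align}
where $y(t)\in\R^m$ and $u(t)\in\R^d$. A standard method for the inner steps, a starting method and an
end method form a \emph{triplet}. The main theorem of \cite{LS25b} treats unconstrained controls, linear
$\CC$ and short time horizons. Under smoothness, nondegeneracy, order and stability assumptions, it bounds the
errors of state, adjoint and control by products of local stepsizes and local derivatives of the solution.
This bound is the basis of the grid adaptation proposed there.
\par
The proof sketched in \cite{LS25b} extends the one for uniform grids in \cite[Section~7]{LS24}. It derives
error equations for each type of step and collects their linear parts in a block triangular operator which
contains second derivatives of the Hamiltonian. Lipschitz estimates for the remainders are imported from
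\cite{LS24}. The operator is inverted in two weighted norms, one for each time direction, with exceptions for
the boundary steps, and super-convergence needs a further summation. The related analyses in
\cite{LS22,LS25a}, and the recent one for stiff semi-linear problems in \cite{LS26}, are also built on error
equations. They concern boundary value problems for state and adjoint alone, as they arise when the control
is eliminated by Hager's control uniqueness property \cite{Hager}.
\par
Two observations remove most of this work.
(i) If the steps are \emph{not} solved for their leading coefficient matrices, all entries in the lower block
triangle of the inverse time stepping matrix equal one up to a geometrically decaying term. This includes the
boundary steps, and it can be transposed. Hence, a single inequality provides stability and
super-convergence in both time directions.
(ii) If the control is measured on a coarser scale, the discrete optimality system is a contraction
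with its three equations treated side by side. No coupled operator has to be inverted, and the Lipschitz
constants are read off from the Hessian of the Hamiltonian.
\par
The other ingredients are known. The use of Banach's theorem with a Hessian frozen at the exact solution,
and the rank-one limit of products of stability matrices, are taken from \cite{LS24,LS25a,LS25b}. The gain of
one order goes back to Skeel's quasi-consistency \cite{Skeel}, see also \cite[Section~III.8]{HNW}, and
error bounds in terms of summed residuals to Spijker \cite{Spijker}. Weighting the components of a
fixed point system is a classical device \cite{OR}. No result from these sources is needed below.
\par
Two points in the statement of \cite[Theorem~6.1]{LS25b} have to be made precise. Uniqueness is meant near the
exact solution, as in the original proof. For order $q=1$, already existence needs the super-convergence
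condition. The original proof uses it for this purpose, and Remark~\ref{Rq1} shows that the assertion is false
without it.
\par
Section~\ref{sec:kkt} sets up the discrete optimality system. Section~\ref{sec:prop} contains the assumptions
on the triplet and two lemmas. The theorem is stated and proved in Section~\ref{sec:err}, and
Section~\ref{sec:con} gives a summary.
\par
We write $\eins=(1,\ldots,1)\T\in\R^s$ and $e_1=(1,0,\ldots,0)\T$. Powers of vectors are taken
componentwise, and a coefficient matrix is identified with its Kronecker product with $I_m$. The Euclidean norm and
the induced norms of linear and multilinear maps are denoted by $|\cdot|$. For a grid vector $X=(X_{ni})$
with stage values $X_{ni}$, we set $\|X_n\|=\max_i|X_{ni}|$, $\|X\|=\max_n\|X_n\|$ and
$\eins\T X_n=\sum_iX_{ni}$.

\section{Peer triplets and first order optimality conditions}\label{sec:kkt}
Let $\CC(y)=p_T\T y$, let $z=(y,p,u)$, and let $\HH(z)=p\T f(y,u)$ be the Hamiltonian. Subscripts of $\HH$
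denote partial derivatives, with gradients written as columns. For unconstrained controls, the optimality system of
\eqref{obj}, \eqref{ode} is
\begin{align}\label{kkt}
 y'=\HH_p(z),\quad y(0)=y_0,\qquad p'=-\HH_y(z),\quad p(T)=p_T,\qquad \HH_u(z)=0.
\end{align}
We consider grids $0=t_0<\ldots<t_{N+1}=T$, $N\ge1$, with $h_n=t_{n+1}-t_n$ and $H=\max_nh_n$. All
ratios $\sigma_n=h_n/h_{n-1}$ lie in a fixed interval $[\underline\sigma,\bar\sigma]$,
$0<\underline\sigma<1<\bar\sigma$. The stage values $Z_{ni}=(Y_{ni},P_{ni},U_{ni})$ belong to the points
$t_{ni}=t_n+c_ih_n$. These points have to lie in $[0,T]$, which means $\cc=(c_i)\in[0,1]^s$.
\par
A triplet is given by nonsingular $s\times s$ matrices $A_0,A,A_N$, a matrix function $B(\sigma)$, a diagonal
matrix $K$ with entries $\kappa_{ii}>0$, and vectors $a,w\in\R^s$. With $A_n=A$ for $0<n<N$,
$B_n=B(\sigma_n)$ and $F_n=\big(f(Y_{ni},U_{ni})\big)_{i=1}^s$, its forward steps are
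\[ A_0Y_0=a\otimes y_0+h_0KF_0,\qquad A_nY_n=B_nY_{n-1}+h_nKF_n,\quad 1\le n\le N.\]
We collect the coefficients in $\bK=\mbox{blockdiag}(h_0K,\ldots,h_NK)$ and
\[ \bA=\begin{pmatrix}A_0\\-B_1&A_1\\&\ddots&\ddots\\&&-B_N&A_N\end{pmatrix},\qquad
 {\bf a}=\begin{pmatrix}a\\0\\\vdots\\0\end{pmatrix},\qquad
 {\bf w}=\begin{pmatrix}0\\\vdots\\0\\w\end{pmatrix}.\]
With functions of $Z$ evaluated stage by stage, the discrete optimality system \cite[(11)--(15)]{LS25b} becomes
\begin{align}\label{dkkt}
 \bA Y={\bf a}\otimes y_0+\bK\HH_p(Z),\qquad
 \bA\T P={\bf w}\otimes p_T+\bK\HH_y(Z),\qquad \HH_u(Z)=0.
\end{align}

\section{Properties of Peer triplets}\label{sec:prop}
\subsection{Order, zero stability and super-convergence}\label{ssec:ass}
Written column by column, the conditions \cite[(18), (19), (37), (39)]{LS25b} for order $q\ge1$ require that,
for $j=0,\ldots,q-1$ and $\sigma\in[\underline\sigma,\bar\sigma]$,
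\begin{align}
 A_n\cc^j-jK\cc^{j-1}&=B(\sigma)(\cc-\eins)^j\sigma^{-j},\qquad A_n\in\{A,A_N\},\label{ordv}\\
 A_n\T\cc^j+jK\cc^{j-1}&=B(\sigma)\T(\eins+\sigma\cc)^j,\qquad\ A_n\in\{A_0,A\},\label{orda}\\
 A_0\cc^j-jK\cc^{j-1}&=\delta_{j0}\,a,\qquad A_N\T\cc^j+jK\cc^{j-1}=w.\label{ordb}
\end{align}
The terms with $K$ are absent for $j=0$. The stability assumption \cite[(23)]{LS25b} on
$\bar B(\sigma):=A^{-1}B(\sigma)$ is that, with a fixed matrix $W$ and some $\gamma\in(0,1)$,
\begin{align}\label{decoup}
 W^{-1}\bar B(\sigma)W=\begin{pmatrix}1&0\\0&B_{se}(\sigma)\end{pmatrix},\qquad
 \|B_{se}(\sigma)\|_\infty\le\gamma,\qquad\sigma\in[\underline\sigma,\bar\sigma].
\end{align}
Super-convergence concerns the summed defects of \eqref{ordv}, \eqref{orda} for $j=q$ and the standard method,
\begin{align*}
 b(\sigma)&=\tfrac1{q!}\eins\T\big(A\cc^q-qK\cc^{q-1}-B(\sigma)(\cc-\eins)^q\sigma^{-q}\big),\\
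 b^\dagger(\sigma)&=\tfrac1{q!}\eins\T\big(A\T\cc^q+qK\cc^{q-1}-B(\sigma)\T(\eins+\sigma\cc)^q\big).
\end{align*}
In \cite{LS25b}, these numbers are written as $\eins\T A\beta_q(\sigma)$ and
$\eins\T A\T\beta_q^\dagger(\sigma)$. We say that \emph{condition} (S) holds in either of the following cases.
\begin{itemize}
\item[(S1)] General grids: $b(\sigma)=b^\dagger(\sigma)=0$ on $[\underline\sigma,\bar\sigma]$.
\item[(S2)] Smooth grids: $|b(\sigma)|,|b^\dagger(\sigma)|\le\chi|\sigma-1|$ on $[\underline\sigma,\bar\sigma]$,
and only grids with $|\sigma_n-1|\le\eta h_n$ are admitted, where $\chi,\eta$ are fixed.
\end{itemize}
According to \cite[Section~6]{LS25b}, the triplet \texttt{AP4o33vgi} satisfies (S1) and \texttt{AP4o33vsi}
satisfies (S2) with $\chi=2/3$, both for $q=3$.
\par
In the rest of this section, we assume \eqref{ordv}--\eqref{decoup}, and that $q\ge2$ or (S) holds. The case
$j=0$ of \eqref{ordv}, \eqref{orda} reads
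\begin{align}\label{precon}
 A_N\eins=A\eins=B(\sigma)\eins,\qquad \eins\T A_0=\eins\T A=\eins\T B(\sigma).
\end{align}
Dividing $A_0,A,A_N,B,K,a,w$ by $\eins\T K\eins>0$ changes neither the solutions of \eqref{dkkt} nor the
assumptions, apart from the value of $\chi$. Hence, we may suppose that
\begin{align}\label{normal}
 1=\eins\T K\eins=\eins\T A\eins.
\end{align}
The second equality follows from \eqref{precon} and $\eins\T\big(A\cc-K\eins-B(1)(\cc-\eins)\big)=0$, which is a
consequence of \eqref{ordv} for $q\ge2$ and is the condition $b(1)=0$ for $q=1$.

\subsection{One inequality for both time directions}
The first lemma shows that only the sums over the stages of a right-hand side accumulate.
\begin{lemma}\label{Lstab}
There is a constant $C_0$, independent of the grid, such that for all grid vectors $r$
\begin{align}\label{stab}
 \|\bA^{-1}r\|,\ \|\bA\mT r\|\ \le\ \sum_{n=0}^N|\eins\T r_n|+C_0\|r\|.
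\end{align}
\end{lemma}
{\bf Proof.} Forward substitution shows that $\bA^{-1}$ is block lower triangular with blocks
\[ G_{nn}=A_n^{-1},\qquad G_{nk}=A_n^{-1}A\,\bar B(\sigma_n)\cdots\bar B(\sigma_{k+1})\,A_k^{-1},\quad k<n.\]
By \eqref{decoup}, the product of the matrices $\bar B$ equals $We_1e_1\T W^{-1}+O(\gamma^{n-k})$. The first
term is the spectral projector of $\bar B(1)$ for its simple eigenvalue one, so it equals $\eins\eins\T A$ by
\eqref{precon}, \eqref{normal}. For $k<n$, \eqref{precon} also gives $A_n^{-1}A\eins=\eins$ and
$\eins\T AA_k^{-1}=\eins\T$. Thus, with a grid-independent constant $C_1$, all entries satisfy
\[ |(G_{nk})_{ij}-1|\le C_1\gamma^{n-k},\qquad 0\le k\le n\le N,\]
the case $k=n$ being trivial. Consequently, $(\bA^{-1}r)_{ni}$ differs from $\sum_{k\le n}\eins\T r_k$, and
$(\bA\mT r)_{ni}$ differs from $\sum_{k\ge n}\eins\T r_k$, by at most $sC_1\|r\|/(1-\gamma)$.\qed
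\par\medskip
The weights $\kappa_{ii}$ are positive and sum to one. So, the choice $r=\bK X$ in \eqref{stab} yields
\begin{align}\label{quad}
 \|\bA^{-1}\bK X\|,\ \|\bA\mT\bK X\|\ \le\ (T+C_0H)\|X\|.
\end{align}

\subsection{Accumulation of local errors}
For $\phi\in C^{q+1}([0,T],\R^m)$, let $\boldsymbol\phi=\big(\phi(t_{ni})\big)$ and
$\boldsymbol\phi'=\big(\phi'(t_{ni})\big)$. The residuals of the triplet and of its adjoint are
\[ r(\phi)=\bA\boldsymbol\phi-{\bf a}\otimes\phi(0)-\bK\boldsymbol\phi',\qquad
 r^\dagger(\phi)=\bA\T\boldsymbol\phi-{\bf w}\otimes\phi(T)+\bK\boldsymbol\phi'.\]
As in \cite{LS25b}, $\|\phi\|_{[n]}$ is the maximum of $|\phi(t)|$ over $[t_n,t_{n+1}]$ and the adjacent grid
intervals. We put
\[ E(\phi):=\max_{0\le n\le N}h_n^q\max\big\{\|\phi^{(q)}\|_{[n]},\|\phi^{(q+1)}\|_{[n]}\big\}.\]
\begin{lemma}\label{Lcons}
There is a constant $C_2$, independent of $\phi$ and the grid, such that
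\[ \|\bA^{-1}r(\phi)\|,\ \|\bA\mT r^\dagger(\phi)\|\ \le\
 \begin{cases}C_2H^{q-1}\max_t|\phi^{(q)}(t)|&\mbox{in any case},\\[1mm]
 C_2E(\phi)&\mbox{under condition {\rm(S)}}.\end{cases}\]
\end{lemma}
{\bf Proof.} Since $B(\sigma)$ is bounded by \eqref{decoup}, the blocks $r_n,r_n^\dagger$ are linear
combinations, with bounded coefficients, of values of $\phi$ and $h_n\phi'$ in $[t_n,t_{n+1}]$ and the adjacent
intervals. All these points have distance $O(h_n)$ from $t_n$. Conditions \eqref{ordv}--\eqref{ordb} say that both blocks vanish for the
monomials $\big((t-t_n)/h_n\big)^j$, $j<q$. Taylor expansion at $t_n$ therefore gives
\begin{align}\label{loc}
 \|r_n\|,\ \|r_n^\dagger\|=O\big(h_n^q\|\phi^{(q)}\|_{[n]}\big),\qquad 0\le n\le N.
\end{align}
The first bound follows from \eqref{stab} and $\sum_nh_n^q\le TH^{q-1}$. For $0<n<N$, one more Taylor term gives
\[ \eins\T r_n=b(\sigma_n)\,h_n^q\phi^{(q)}(t_n)+O\big(h_n^{q+1}\|\phi^{(q+1)}\|_{[n]}\big),\]
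and the same holds for $\eins\T r_n^\dagger$ with the factor $b^\dagger(\sigma_{n+1})$. Under (S), both factors
are $O(h_n)$, since $h_{n+1}\le\bar\sigma h_n$. So the terms with $0<n<N$ in \eqref{stab} are
$O\big(h_nE(\phi)\big)$ and add up to $O\big(TE(\phi)\big)$. The three remaining terms are $O\big(E(\phi)\big)$ by
\eqref{loc}.\qed

\section{Global error estimates}\label{sec:err}
Let $z^\star=(y^\star,p^\star,u^\star)$ solve \eqref{kkt} and let
${\bf z}=({\bf y},{\bf p},{\bf u})=\big(z^\star(t_{ni})\big)$. The assumptions of \cite{LS25b} on the problem are
the bounds
\begin{align}\label{fbounds}
 |\nabla_zf|\le\Lambda_2,\qquad(1+|z|)\,|\nabla_{zz}f|\le\Lambda_2,\qquad
 \Big|\sum_{i=1}^mp_i\nabla_{uzz}f_i\Big|\le\Lambda_3
\end{align}
in a tube $|z-z^\star(t)|\le\varepsilon_0$, $t\in[0,T]$, and
\begin{align}\label{omega}
 |\Omega(t)^{-1}|\le\omega,\qquad\Omega(t):=\HH_{uu}\big(z^\star(t)\big),\quad t\in[0,T].
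\end{align}
Since $\HH$ is linear in $p$, \eqref{fbounds} and the mean value inequality imply that, for
$|z-z^\star(t)|\le\varepsilon_0$,
\begin{align}\label{hess}
 |\HH_{vv'}(z)|\le\Lambda_2\ \mbox{ for }v,v'\in\{y,p,u\},\qquad
 |\HH_{uu}(z)-\Omega(t)|\le(\Lambda_2+\Lambda_3)\,|z-z^\star(t)|.
\end{align}
The norms in \eqref{fbounds} are not specified in \cite{LS25b}. Only \eqref{omega} and \eqref{hess} are used
below, and the proof is the same if they hold in maximum norms. They show that
$\omega\Lambda_2\ge|\Omega^{-1}|\,|\Omega|\ge1$. We rescale the control by means of the norm
\[ \|Z\|_\lambda:=\max\big\{\|Y\|,\|P\|,\|U\|/\lambda\big\},\qquad\lambda:=3\omega\Lambda_2,\]
and work in a ball whose radius does not depend on the grid,
\[ \BB:=\{Z:\ \|Z-{\bf z}\|_\lambda\le\varepsilon\},\qquad
 \varepsilon:=\frac1{2+\lambda}\min\Big\{\varepsilon_0,\frac1{4\omega(\Lambda_2+\Lambda_3)}\Big\}.\]
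The following result is \cite[Theorem~6.1]{LS25b}, where the constant $\zeta_1$ in front of the smallness
condition has been replaced by one.
\begin{theorem}\label{Tmain}
Let $\CC$ be linear, and let $z^\star$ solve \eqref{kkt} with $y^\star,p^\star\in C^{q+1}[0,T]$, $q\ge1$. Assume
\eqref{fbounds}, \eqref{omega} and
\begin{align}\label{small}
 T\Lambda_2\max\{1,4\omega\Lambda_2\}\le\frac23.
\end{align}
Let the triplet satisfy \eqref{ordv}--\eqref{decoup}. Then the following holds for grids with
$\sigma_n\in[\underline\sigma,\bar\sigma]$ and sufficiently small $H$.
\begin{itemize}
\item[a)] If $q\ge2$ or {\rm(S)} holds, the system \eqref{dkkt} has exactly one solution $Z=(Y,P,U)$ in $\BB$.
\item[b)] If {\rm(S)} holds, there is a constant $\mu$, independent of the grid, such that
\begin{align}\label{globerr}
 \max\big\{\|Y-{\bf y}\|,\|P-{\bf p}\|,\|U-{\bf u}\|\big\}\le\mu\max\big\{E(y^\star),E(p^\star)\big\}.
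\end{align}
\end{itemize}
\end{theorem}
{\bf Proof.} The solutions of \eqref{dkkt} are the fixed points of the map $\Phi=(\Phi^Y,\Phi^P,\Phi^U)$ with
\begin{align*}
 \Phi^Y(Z)&=\bA^{-1}\big({\bf a}\otimes y_0+\bK\HH_p(Z)\big),\\
 \Phi^P(Z)&=\bA\mT\big({\bf w}\otimes p_T+\bK\HH_y(Z)\big),\\
 \Phi^U(Z)_{ni}&=\Omega(t_{ni})^{-1}\big[\Omega(t_{ni})U_{ni}-\HH_u(Z_{ni})\big].
\end{align*}
Let $Z,\tilde Z\in\BB$ and $\delta=\|Z-\tilde Z\|_\lambda$. On the convex set $\BB$, every stage satisfies
$|Z_{ni}-{\bf z}_{ni}|\le(2+\lambda)\varepsilon$, so \eqref{hess} applies. Between $Z$ and $\tilde Z$, the
stage values of $\HH_p$ and $\HH_y$ thus change by at most $(2+\lambda)\Lambda_2\delta\le5\omega\Lambda_2^2\delta$.
Since $T\omega\Lambda_2^2\le1/6$ by \eqref{small}, inequality \eqref{quad} shows for $C_0H\le T/10$ that
\[ \|\Phi^Y(Z)-\Phi^Y(\tilde Z)\|,\ \|\Phi^P(Z)-\Phi^P(\tilde Z)\|
 \le\frac{11}{10}\,T\cdot5\omega\Lambda_2^2\,\delta\le\frac{11}{12}\,\delta.\]
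The square bracket in $\Phi^U$ has the partial derivatives $-\HH_{uy}$, $-\HH_{up}$ and $\Omega-\HH_{uu}$. By
\eqref{hess} and the choice of $\varepsilon$, their norms are at most $\Lambda_2$, $\Lambda_2$ and $1/(4\omega)$.
Hence,
\[ \frac1\lambda\|\Phi^U(Z)-\Phi^U(\tilde Z)\|
 \le\frac\omega\lambda\Big(2\Lambda_2+\frac\lambda{4\omega}\Big)\delta
 =\Big(\frac23+\frac14\Big)\delta=\frac{11}{12}\,\delta.\]
So $\Phi$ has the Lipschitz constant $11/12$ on $\BB$. At the center of $\BB$, \eqref{kkt} gives
\[ {\bf z}-\Phi({\bf z})=\big(\bA^{-1}r(y^\star),\ \bA\mT r^\dagger(p^\star),\ 0\big).\]
If $q\ge2$ or (S) holds, Lemma~\ref{Lcons} shows that $\Delta:=\|{\bf z}-\Phi({\bf z})\|_\lambda=O(H)$. For
small $H$, we have $\Delta\le\varepsilon/12$, so $\Phi$ maps $\BB$ into itself and Banach's fixed point theorem
proves a). The fixed point satisfies $\|Z-{\bf z}\|_\lambda\le\frac{11}{12}\|Z-{\bf z}\|_\lambda+\Delta$,
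that is, $\|Z-{\bf z}\|_\lambda\le12\Delta$. Now the second bound of Lemma~\ref{Lcons} proves b) with
$\mu=12\lambda C_2$.\qed
\par\medskip
Since the Euclidean norm dominates the maximum norm, \eqref{globerr} contains the estimate in the form stated in
\cite{LS25b}. No smoothness of $u^\star$ has been used.
\begin{remark}\label{Rq1}
For $q=1$, condition {\rm(S)} cannot be dropped from part a), whatever constant $\zeta_1$ is put in front of
\eqref{small}. The triplet
\[ \cc=(0,1)\T,\quad A_0=A=A_N=\tfrac12I_2,\quad B(\sigma)=\tfrac14\eins\eins\T,\quad K=I_2,\quad
 a=w=\tfrac12\eins\]
satisfies \eqref{ordv}--\eqref{decoup} with $q=1$ and $B_{se}=0$. Take $m=2$, $d=1$, $y(0)=0$, $\CC(y)=y_2$ and
\[ f(y,u)=\big(1,\ \tfrac12\theta(y_1)u^2+(1-\theta(y_1))u\big)\T,\]
where $\theta$ is smooth, $\theta=1$ on $(-\infty,3T/2]$ and $\theta(2T)=0$. Then $y^\star=(t,0)\T$,
$p^\star=(0,1)\T$, $u^\star=0$ solves \eqref{kkt}, and $f=(1,u^2/2)\T$ in the tube of radius $T/2$. So
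$\Lambda_2,\Lambda_3,\omega$ can be chosen independently of $T\le1$, and the smallness condition holds for small
$T$. On any grid, the first two equations of \eqref{dkkt} force the first component of $Y_{ni}$ to be $2t_{n+1}$
and the second component of $P_{Ni}$ to be one. This gives $\HH_u(Z_{Ni})=1$, and \eqref{dkkt} has no solution.
\end{remark}

\section{Conclusion}\label{sec:con}
We have derived the global error estimate of \cite{LS25b} for unconstrained controls, linear objectives and short
horizons from inequality \eqref{stab} and one contraction. Applied to the increments of the scheme, this inequality
gives the Lipschitz constant. Applied to the residuals, it gives order $q$, on general grids under (S1) and on
smooth grids under (S2). It covers both time directions and the boundary methods at once, and the matrix $W$ enters
only through constants. For this reason, the smallness condition \eqref{small} does not depend on the triplet.

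\end{document}
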